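\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bl}{\bar{\sigma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\hh}{\mathsf{h}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Hierarchical Maximum Entropy in the Thermodynamic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asadi's hierarchical Gibbs variational principle concerns a weighted sum of the entropies of successive coarse-grainings of a finite system, minus a mean loss. It identifies the optimality gap of any distribution with its hierarchical relative entropy from the maximizer. We prove this identity for infinite systems on $\Z^k$. It holds in every dimension and at every temperature, for standard Borel spins, absolutely summable interactions and non-overlapping block transformations. It holds relative to every maximizer, although maximizers need be neither unique nor Gibbsian. The maximizers are exactly the stationary measures that agree with the finite renormalization group outputs up to an explicit boundary factor. Neither this factor nor our high-temperature uniqueness condition depends on the number of levels. For overlapping transformations we show that the identity is false in infinite volume. On finite alphabets we replace it by a two-sided inequality with optimal constants, which also allows hard constraints and levels that are not nested.
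\end{abstract}

\section{Introduction}
\subsection{Background}
Let $X^{(1)}=X$ be the state of a system, let $X^{(i+1)}=T_i(X^{(i)})$ be its successive coarse-grainings, and fix weights $\sigma_1,\dots,\sigma_d>0$. Building on \cite{AA}, Asadi \cite[Theorem 7]{Asadi} proved that every law $P$ of $X$ satisfies
\begin{equation}\label{eq:source}
\sum_{i=1}^d\sigma_iH(P^{(i)})-\lambda\E_P[L]=\log Z-\sum_{i=1}^d\sigma_iD(P^{(i)}\|\tP^{(i)}).
\end{equation}
Here $L$ is a loss function and $P^{(i)}$ is the law of $X^{(i)}$. The maximizer $\tP$ and the constant $Z$ come from a renormalization group procedure, which alternately coarse-grains a density and raises it to a power. A closely related principle on finite sets is given in \cite{CCM}.

Since it is formulated with densities, \eqref{eq:source} applies to finitely many spins. Phase transitions require infinitely many. For $d=1$, the infinite-volume form of \eqref{eq:source}, with all quantities taken per site, is a basic theorem on Gibbs measures \cite{LR}, \cite[Chapter 15]{Georgii}. For $d\geq2$ there is an obstacle. The coarse-graining of a Gibbs measure need not be a Gibbs measure \cite{EFS}, so there may be no interaction to rescale in the next step of the procedure. Outside the Gibbsian class, variational principles can fail \cite{KLR}. Nor is it enough to divide \eqref{eq:source} by the volume. The finite-volume maximizers are not the marginals of a single measure, and we shall see that replacing them by the marginals of an infinite-volume maximizer can change the answer.

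The closest earlier work is in weighted thermodynamic formalism. The optimal \emph{value} per site is a weighted pressure. Variational principles for it are known for a single map \cite{BF,FH,Tsukamoto} and for amenable group actions \cite{YCYY,YX}. The detailed results on the \emph{maximizers} that we know of are for one-dimensional lattices with finite alphabets. For full shifts, one-block maps and almost additive potentials of bounded distortion, Barral and Feng \cite[Theorem 1.2]{BF} proved uniqueness and a Gibbs-type estimate, from which the per-site form of \eqref{eq:source} follows in their setting. Feng \cite{Feng} extended uniqueness to chains of factors of a subshift with weak specification. These hypotheses exclude phase transitions.

\subsection{Contributions of the Paper}
Write $\bl_i=\sigma_1+\dots+\sigma_i$.
\begin{enumerate}
\item For block transformations on $\Z^k$, we prove the per-site form of \eqref{eq:source} relative to every maximizer, and we characterize the maximizers through the renormalization group (Theorem \ref{thm:main}). No smallness or mixing assumption is made. The finite identity corresponds to the case of sites that do not interact. We also solve the problem with a mean constraint, without assuming differentiability (Theorem \ref{thm:lambda}).
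\item We prove uniqueness under a high-temperature condition that does not involve the number of levels, the single-site maps, or $\sigma_2,\dots,\sigma_d$ (Theorem \ref{thm:high}). At low temperature we give one model with several maximizers and another in which no maximizer is a Gibbs measure.
\item For arbitrary finite-range transformations of a finite alphabet, we prove that the hierarchical relative entropy per site lies between $\sigma_1/\bl_d$ times the optimality gap and the gap itself. Both ends are attained (Theorem \ref{thm:local}). In dimension one, the same method proves uniqueness for levels that are not nested (Corollary \ref{cor:one}).
\end{enumerate}

\subsection{Organization of the Paper}
Section \ref{sec:prelim} fixes notation and recalls two classical results. Section \ref{sec:problem} states the problem, and Section \ref{sec:rg} solves it for block transformations. Section \ref{sec:phases} studies the maximizers at high and low temperature. Section \ref{sec:local} treats overlapping transformations, and Section \ref{sec:conclusion} lists what remains open.

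\section{Preliminaries}\label{sec:prelim}
The letters $A,\Lambda,\Delta$ denote finite nonempty subsets of $\Z^k$, and $\Lambda_n=\{1,\dots,n\}^k$. Lattice distances are taken in the maximum norm. For a function $g$, we write $\|g\|=\sup|g|$ and $\osc g=\sup g-\inf g$. A probability measure $P$ on configurations is \emph{stationary} if it is translation invariant, and $P_\Lambda$ is its marginal on $\Lambda$. Relative entropy is denoted by $D$.

\begin{definition}[Interaction]
An interaction on a standard Borel space $\X$ is a translation-covariant family of measurable functions $\Phi_A:\X^A\to\mathbb R$ with $\|\Phi\|:=\sum_{A\ni0}\|\Phi_A\|<\infty$. The loss in $\Lambda$ and the boundary strength of $\Lambda$ are
\[
L_\Lambda:=\sum_{A\subset\Lambda}\Phi_A,\qquad
b(\Lambda):=\sum_{A\cap\Lambda\neq\emptyset,\ A\not\subset\Lambda}\|\Phi_A\|.
\]
\end{definition}
Summability gives $b(\Lambda_n)=o(n^k)$. For finite-range interactions, $b(\Lambda_n)=O(n^{k-1})$.

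The next two results are used only in Section \ref{sec:phases}. For a function $g$ on $\X^\Delta$, let $\delta_u(g)$ be its largest change when only coordinate $u$ is altered. For $u\neq v$, put
\[
\delta_{uv}(g):=\sup|g(x)-g(x^u)-g(x^v)+g(x^{uv})|,\qquad [g]:=\max_v\sum_{u\neq v}\delta_{uv}(g),
\]
where $x^u$ and $x^v$ are alterations of $x$ at $u$ and at $v$, and $x^{uv}$ has both alterations.

\begin{lemma}[Dobrushin comparison]\label{lem:dob}
Let $U$ be bounded and measurable with $[U]\leq2$. Put $C_{uv}=\delta_{uv}(U)/4$, $C_{uu}=0$ and $\Gamma=\sum_{j\geq0}C^j$, so that $\Gamma$ is symmetric with row sums at most $2$. Let $\alpha_v$ be finite nonzero measures on $\X$, and consider the probability measure proportional to $e^U\prod_{v\in\Delta}\alpha_v$. Replacing one $\alpha_u$ by another such measure changes the mean of a bounded measurable $g$ by at most $\sum_w\delta_w(g)\Gamma_{wu}$.
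\end{lemma}
This is \cite[Theorem 8.20]{Georgii}, with the bound on the Dobrushin matrix from the proof of \cite[Proposition 8.8]{Georgii}.

\begin{lemma}\label{lem:gibbs}
On a finite alphabet, a stationary measure $\nu$ is a Gibbs measure for an interaction $\Xi$ if and only if
$\osc\bigl(\log\nu_{\Lambda_n}+\sum_{A\subset\Lambda_n}\Xi_A\bigr)=o(n^k)$.
\end{lemma}
Necessity follows from the definition of a Gibbs measure. Conversely, the estimate shows that $\nu$ attains the supremum in the classical variational principle, so $\nu$ is Gibbs by \cite[Theorem 15.39]{Georgii}.

\section{Hierarchical Maximum Entropy on a Lattice}\label{sec:problem}
\begin{definition}[Block hierarchy]
Let $\X=\X^{(1)},\dots,\X^{(d)}$ be standard Borel spaces, let $\X^{(d+1)}$ be a point, and let $T_i:\X^{(i)}\to\X^{(i+1)}$ be measurable. The levels of a random field $X$ are given by $X^{(1)}=X$ and $X_v^{(i+1)}=T_i(X_v^{(i)})$. If $X\sim P$, then $P^{(i)}$ is the law of $X^{(i)}$.
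\end{definition}
This covers any finite sequence of transformations on non-overlapping blocks, such as decimations, block sums and majority rules: regard each block of the last level as one site.

To treat entropy and relative entropy together, fix kernels $\kappa_i(y,\cdot)$ carried by the fibers $T_i^{-1}(y)$, with total masses bounded away from $0$ and $\infty$. Let $m_{d+1}$ be the unit mass and $m_i=\int\kappa_i(y,\cdot)\,m_{i+1}(\dd y)$. For a distribution $\rho$ on $\X^\Lambda$, set
\[
H(\rho^{(i)}):=-\int\log\frac{\dd\rho^{(i)}}{\dd m_i^{\Lambda}}\,\dd\rho^{(i)}\in[-\infty,\infty),
\]
with value $-\infty$ if the density does not exist. There are two main cases.
\begin{itemize}
\item[(S)] The alphabets are finite, the maps are onto, and $\kappa_i(y,\cdot)$ is counting measure on the fiber. Then $H$ is Shannon entropy.
\item[(R)] $Q$ is a distribution on $\X$, and $\kappa_i$ is the conditional law of level $i$ given level $i+1$ under $Q$, after discarding null sets. Then $-H(\rho^{(i)})$ is the relative entropy with respect to $(Q^{(i)})^\Lambda$, as in \cite[Section 6]{Asadi}.
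\end{itemize}
The hierarchical entropy, hierarchical relative entropy and finite-volume objective are
\begin{gather*}
H_\sigma(\rho):=\sum_{i=1}^d\sigma_iH(\rho^{(i)}),\qquad
D_\sigma(\rho\|\rho'):=\sum_{i=1}^d\sigma_iD(\rho^{(i)}\|\rho'^{(i)}),\\
F_\Lambda(\rho):=H_\sigma(\rho)-\lambda\E_\rho[L_\Lambda].
\end{gather*}
For stationary $P$, the limits
\[
h_i(P):=\lim_n n^{-k}H(P^{(i)}_{\Lambda_n}),\qquad
\ell(P):=\lim_n n^{-k}\E_P[L_{\Lambda_n}]=\sum_{A\ni0}\frac{\E_P[\Phi_A]}{|A|}
\]
exist and are affine in $P$ \cite[Chapter 15]{Georgii}. Put $h_\sigma=\sum_i\sigma_ih_i$. The hierarchical maximum entropy problem on the lattice is
\begin{equation}\label{eq:constrained}
\argmax_{P\text{ stationary}:\ \ell(P)=\mu}h_\sigma(P).
\end{equation}
Since the weights are positive, a solution of finite value is Pareto optimal for $(h_1,\dots,h_d)$ under the constraint.

\begin{definition}[Equilibrium state]
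Let $f_\lambda(P):=h_\sigma(P)-\lambda\ell(P)$, and let $\psi(\lambda)$ be its supremum over stationary $P$. A stationary measure attaining the supremum is an \emph{equilibrium state} at $\lambda$.
\end{definition}
Finally, when the limits exist, we write
\[
\DD_i(P\|\tP):=\lim_n n^{-k}D(P^{(i)}_{\Lambda_n}\|\tP^{(i)}_{\Lambda_n}),\qquad
\DD_\sigma(P\|\tP):=\lim_n n^{-k}D_\sigma(P_{\Lambda_n}\|\tP_{\Lambda_n}).
\]
The corresponding upper and lower limits are denoted by $\overline\DD$ and $\underline\DD$.

\section{Renormalization Group}\label{sec:rg}
Algorithm \ref{alg:rg} is the procedure of \cite{Asadi}, written in terms of effective losses. We regard each $V_i$ also as a function on $\X^\Lambda$.

\begin{algorithm}[ht]
\caption{Renormalization group in a finite volume $\Lambda$}\label{alg:rg}
\begin{algorithmic}[1]
\State $V_1\gets V$, a bounded measurable function on $\X^\Lambda$
\For{$i=1$ to $d$}
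\State $V_{i+1}(y)\gets-\bl_i\log\int e^{-V_i(x)/\bl_i}\prod_{v\in\Lambda}\kappa_i(y_v,\dd x_v)$
\State $K_i(y,\dd x)\gets e^{(V_{i+1}(y)-V_i(x))/\bl_i}\prod_{v\in\Lambda}\kappa_i(y_v,\dd x_v)$
\EndFor
\State \Return the distribution $R[V]:=K_dK_{d-1}\cdots K_1$ and the number $\log Z[V]:=-V_{d+1}$
\end{algorithmic}
\end{algorithm}

We abbreviate $R_\Lambda=R[\lambda L_\Lambda]$ and $Z_\Lambda=Z[\lambda L_\Lambda]$. Put $c_j=1/\bl_{j-1}-1/\bl_j$ for $2\leq j\leq d$, and $c_{d+1}=1/\bl_d$. The density $r_i$ of $R[V]^{(i)}$ with respect to $m_i^\Lambda$ is given by
\begin{equation}\label{eq:density}
\log r_i=\sum_{j=i}^d\frac{V_{j+1}-V_j}{\bl_j}=-\frac{V_i}{\bl_i}+\sum_{j=i+1}^{d+1}c_jV_j,
\qquad c_j>0,\quad\sum_{j=i+1}^{d+1}c_j=\frac1{\bl_i}.
\end{equation}
We first recall the finite identity in this notation.

\begin{lemma}[{\cite[Theorem 7 and Section 6]{Asadi}}]\label{lem:finite}
For every distribution $\rho$ on $\X^\Lambda$,
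\[
H_\sigma(\rho)-\E_\rho[V]=\log Z[V]-D_\sigma(\rho\|R[V]).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:density}, $\sum_i\sigma_i\log r_i=\sum_{j=1}^d(V_{j+1}-V_j)=-\log Z[V]-V$. Since $\log r_i$ is bounded, $H(\rho^{(i)})=-D(\rho^{(i)}\|R[V]^{(i)})-\E_\rho[\log r_i]$. Multiply by $\sigma_i$ and sum.
\end{proof}

\begin{remark}
In terms of the successive normalizing constants $Z_i$ of \cite{Asadi}, we have $Z[V]=\prod_iZ_i^{\bl_i}$. The exponents are omitted in \cite[(4.2)]{Asadi}, but they are needed already for $d=1$ and $\sigma_1\neq1$.
\end{remark}

The next lemma shows that errors do not accumulate along the procedure.

\begin{lemma}[Stability]\label{lem:stable}
\leavevmode
\begin{enumerate}
\item[(a)] If $\|V-V'\|\leq a$, then $\|\log r_i-\log r_i'\|\leq2a/\bl_i$ for $1\leq i\leq d$.
\item[(b)] If $V(x)=V'(x_\Lambda)+V''(x_{\Delta\setminus\Lambda})$ on $\X^\Delta$, then $V_i=V_i'+V_i''$ and $R[V]=R[V']\otimes R[V'']$.
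\item[(c)] If the decomposition in (b) holds up to an error of norm at most $a$, then
\[
e^{-2a/\bl_i}R[V']^{(i)}\leq(R[V]^{(i)})_\Lambda\leq e^{2a/\bl_i}R[V']^{(i)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The map $V_i\mapsto V_{i+1}$ is monotone and commutes with adding constants. Hence $\|V_j-V_j'\|\leq a$ for all $j$, and (a) follows from \eqref{eq:density}. Part (b) follows by induction, since each integral factorizes. For (c), compare $V$ with $V'+V''$ using (a), and take marginals.
\end{proof}

We now state the main result.

\begin{theorem}[Hierarchical Gibbs variational principle in infinite volume]\label{thm:main}
Fix any dimension $k$, block hierarchy, positive weights, interaction and $\lambda\in\mathbb R$.
\begin{enumerate}
\item[(a)] Equilibrium states exist, and $\psi(\lambda)=\lim_nn^{-k}\log Z_{\Lambda_n}$.
\item[(b)] A stationary $\tP$ is an equilibrium state if and only if, for all $\Lambda$ and all $1\leq i\leq d$,
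\begin{equation}\label{eq:bound}
e^{-2|\lambda|b(\Lambda)/\bl_i}\,R^{(i)}_\Lambda\leq\tP^{(i)}_\Lambda\leq e^{2|\lambda|b(\Lambda)/\bl_i}\,R^{(i)}_\Lambda .
\end{equation}
\item[(c)] For every equilibrium state $\tP$, every $\Lambda$ and every distribution $\rho$ on $\X^\Lambda$,
\begin{equation}\label{eq:window}
F_\Lambda(\rho)=\log Z_\Lambda-D_\sigma(\rho\|\tP_\Lambda)+\eta,\qquad
|\eta|\leq2|\lambda|\,b(\Lambda)\Bigl(1+\log\frac{\bl_d}{\sigma_1}\Bigr).
\end{equation}
\item[(d)] For every equilibrium state $\tP$ and every stationary $P$, the limits $\DD_i(P\|\tP)$ exist in $[0,\infty]$ and do not depend on the choice of $\tP$. Moreover,
\begin{equation}\label{eq:main}
h_\sigma(P)-\lambda\ell(P)=\psi(\lambda)-\sum_{i=1}^d\sigma_i\DD_i(P\|\tP).
\end{equation}
\end{enumerate}
\end{theorem}

For finite alphabets, part (a) is essentially the known variational principle for weighted pressure; the new statements are (b)--(d). Step 3 below adapts the classical method of perturbing the pressure by a local observable; see \cite{LR}, and \cite{PS} for bounds like \eqref{eq:bound} when $d=1$.

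\begin{proof}
\emph{Step 1: some stationary measure satisfies \eqref{eq:bound}.}
Let $\Delta=\Lambda_N$. If $\Lambda+v\subset\Delta$, then
\[
\|L_\Delta-L_{\Lambda+v}-L_{\Delta\setminus(\Lambda+v)}\|\leq b(\Lambda).
\]
By Lemma \ref{lem:stable}(c), the marginal of $R_\Delta$ on $\Lambda+v$, translated back to $\Lambda$, satisfies \eqref{eq:bound}. So does the average $\rho_{N,\Lambda}$ of these marginals over all such $v$.

For fixed $\Lambda$, the densities of $\rho_{N,\Lambda}$ are bounded uniformly in $N$. By weak compactness in $L^2(m_1^\Lambda)$ and a diagonal argument, there is a subsequence along which $\rho_{N,\Lambda}$ converges on bounded measurable functions for every $\Lambda$. The sets of admissible $v$ for two fixed windows have size $N^k-o(N^k)$ and differ in $o(N^k)$ elements. Hence the limits are consistent and translation invariant. Kolmogorov's theorem gives a stationary measure with these marginals, and it satisfies \eqref{eq:bound}.

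\emph{Step 2: consequences of \eqref{eq:bound}.}
Let $\tP$ be stationary and satisfy \eqref{eq:bound}. Then $D(\rho^{(i)}\|\tP_\Lambda^{(i)})$ and $D(\rho^{(i)}\|R_\Lambda^{(i)})$ are both infinite or differ by at most $2|\lambda|b(\Lambda)/\bl_i$. For $i\geq2$ we have $\sigma_i/\bl_i\leq\log(\bl_i/\bl_{i-1})$. Thus Lemma \ref{lem:finite} gives \eqref{eq:window}.

Taking $\rho=\tP_{\Lambda_n}$ shows that $n^{-k}\log Z_{\Lambda_n}\to f_\lambda(\tP)$. The limit is finite because $\log Z_\Lambda=O(|\Lambda|)$. Lemma \ref{lem:finite} also gives $F_{\Lambda_n}(P_{\Lambda_n})\leq\log Z_{\Lambda_n}$ for every stationary $P$, so $f_\lambda(P)\leq f_\lambda(\tP)$. This proves (a) and the ``if'' part of (b).

\emph{Step 3: every equilibrium state satisfies \eqref{eq:bound}.}
Let $\tP$ be an equilibrium state and $E$ an event determined by $X^{(i)}_\Lambda$. Let $g$ be $1_E$ or $-1_E$, and let $g_v$ be its translate to $\Lambda+v$. For $\Delta=\Lambda_N$ and $t>0$, put
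\[
S=\sum_{v:\,\Lambda+v\subset\Delta}g_v,\qquad R^t=R[\lambda L_\Delta-tS].
\]
By Lemma \ref{lem:finite}, applied to the perturbed loss and then to the original one,
\[
F_\Delta(\tP_\Delta)+t\,\E_{\tP}[S]\leq F_\Delta(R^t)+t\,\E_{R^t}[S]\leq\log Z_\Delta+t\,\E_{R^t}[S].
\]
By (a), $\log Z_\Delta-F_\Delta(\tP_\Delta)=o(N^k)$. Therefore
\begin{equation}\label{eq:tangent}
\E_{\tP}[g]\leq\liminf_N N^{-k}\,\E_{R^t}[S].
\end{equation}
At most $|\Lambda|^2$ translates of $\Lambda$ meet a given $\Lambda+v$. So $\lambda L_\Delta-tS$ is the sum of $\lambda L_{\Lambda+v}$, a function of the other sites, and an error of norm at most $a=|\lambda|b(\Lambda)+t|\Lambda|^2$. By Lemma \ref{lem:stable}(c), the $R^t$-probability of each translate of $E$ lies between $e^{-2a/\bl_i}R_\Lambda(E)$ and $e^{2a/\bl_i}R_\Lambda(E)$. Using \eqref{eq:tangent} with both signs of $g$ gives the same bounds for $\tP(E)$. Letting $t\downarrow0$ proves (b), and (c) follows from Step 2.

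\emph{Step 4: passage to the limit.}
Fix $i$, and let $a_n=\E_P[\log r_i]$, where $r_i$ is the density of $R^{(i)}_{\Lambda_n}$. By \eqref{eq:bound},
\[
D(P^{(i)}_{\Lambda_n}\|\tP^{(i)}_{\Lambda_n})=-H(P^{(i)}_{\Lambda_n})-a_n+o(n^k).
\]
Pack $\Lambda_N$ with $M=\lfloor N/n\rfloor^k$ disjoint translates of $\Lambda_n$. The sum of their losses differs from $L_{\Lambda_N}$ by at most $Mb(\Lambda_n)+\|\Phi\|(N^k-Mn^k)$. A leftover site with zero loss contributes a bounded amount to $\log r_i$. Hence Lemma \ref{lem:stable}(a),(b) and the stationarity of $P$ give
\[
|a_N-Ma_n|\leq\frac{2|\lambda|}{\sigma_1}Mb(\Lambda_n)+O(N^k-Mn^k).
\]
Divide by $N^k$, and let first $N$ and then $n$ tend to infinity. This shows that $a_N/N^k$ has a finite limit. Thus $\DD_i(P\|\tP)$ exists and does not involve the choice of $\tP$. Dividing \eqref{eq:window}, with $\rho=P_{\Lambda_n}$, by $n^k$ gives \eqref{eq:main}.
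\end{proof}

\begin{remark}
If $\Phi$ has only single-site terms, then $b\equiv0$. The equilibrium state is then the product of single-site outputs of Algorithm \ref{alg:rg}, and \eqref{eq:window} on one site is \eqref{eq:source}.

Differential entropies and an additional unbounded single-site loss $L_0$ reduce, for fixed $\lambda$, to case (R). Suppose that the procedure of \cite{Asadi} for $L_0$ has finite normalizing constants and output $(Q,Z_0)$. The telescoping sum in Lemma \ref{lem:finite} gives
$H_\sigma(\rho)-\lambda\sum_{v\in\Lambda}\E_\rho[L_0(X_v)]=|\Lambda|\log Z_0-D_\sigma(\rho\|Q^\Lambda)$
whenever the terms on the left are finite.
\end{remark}

In \cite[Theorem 9]{Asadi}, the multiplier for the mean constraint is found under a differentiability assumption. That assumption fails at a first-order transition, but the multiplier is still unique.

\begin{theorem}\label{thm:lambda}
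Suppose that $\ell(P^-)<\mu<\ell(P^+)$ for some stationary $P^\pm$ with $h_\sigma(P^\pm)>-\infty$. Then there is exactly one $\lambda^*$ for which $-\mu$ belongs to the subdifferential $\partial\psi(\lambda^*)$. Problem \eqref{eq:constrained} has a solution, and its solutions are exactly the equilibrium states at $\lambda^*$ with $\ell=\mu$.
\end{theorem}
\begin{proof}
The function $\psi(\lambda)+\lambda\mu$ is finite and convex. It is at least $h_\sigma(P^\pm)+\lambda(\mu-\ell(P^\pm))$, so it tends to infinity as $|\lambda|\to\infty$. Let $\lambda^*$ be a minimizer, which is equivalent to $-\mu\in\partial\psi(\lambda^*)$.

An equilibrium state $P_\lambda$ at $\lambda$ satisfies $-\ell(P_\lambda)\in\partial\psi(\lambda)$. Hence $\ell(P_\lambda)\leq\mu$ for $\lambda>\lambda^*$, and $\ell(P_\lambda)\geq\mu$ for $\lambda<\lambda^*$. By the compactness argument of Step 1, we may take subsequential limits as $\lambda\downarrow\lambda^*$ and as $\lambda\uparrow\lambda^*$. The values of $\ell$ converge by summability of $\Phi$. The limits satisfy \eqref{eq:bound} at $\lambda^*$ by Lemma \ref{lem:stable}(a). A suitable mixture $\tP$ of the two limits is therefore an equilibrium state at $\lambda^*$ with $\ell(\tP)=\mu$. On the constraint set, $h_\sigma=f_{\lambda^*}+\lambda^*\mu$, and the description of the solutions follows.

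If $\lambda'$ is another minimizer, this description shows that $\tP$ is also an equilibrium state at $\lambda'$. Subtracting the two instances of \eqref{eq:main} gives $(\lambda'-\lambda^*)\ell(P^\pm)=\psi(\lambda^*)-\psi(\lambda')$. Since $\ell(P^-)\neq\ell(P^+)$, we get $\lambda'=\lambda^*$.
\end{proof}

\section{Equilibrium States at High and Low Temperature}\label{sec:phases}
\subsection{Uniqueness for Any Number of Levels}
Applying a high-temperature estimate separately at each level would give a condition that worsens with $d$. The bound $\sum_jc_j=1/\sigma_1$ lets us control all levels together.

\begin{theorem}\label{thm:high}
For every block hierarchy and all $\sigma_2,\dots,\sigma_d>0$, the equilibrium state is unique if
\[
|\lambda|\sum_{A\ni0,\ |A|\geq2}|A|\osc\Phi_A\leq\frac{\sigma_1}{3}.
\]
\end{theorem}
\begin{proof}
Put $a=\sigma_1/3$ and fix $\Delta$. Let $\mathcal V$ be the class of functions $V=\sum_{A\subset\Delta}\phi_A$, with $\phi_A$ bounded and measurable on $\X^A$, such that $\sum_{A\ni v,|A|\geq2}|A|\osc\phi_A\leq a$ for all $v$. It contains $\lambda L_\Delta$, and $[V]\leq2a$ for every $V\in\mathcal V$.

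For $2\leq i\leq d+1$, the law of $X$ given $X^{(i)}=y$ under $R[V]$ is proportional to
\[
e^{U_i(x)}\prod_{v\in\Delta}(\kappa_{i-1}\cdots\kappa_1)(y_v,\dd x_v),\qquad
U_i:=-\frac{V_1}{\sigma_1}+\sum_{j=2}^{i-1}c_jV_j .
\]
Changing $y_u$ changes only the reference measure at $u$.

We show by induction on $i\geq2$ that $[U_i]\leq2$ and $[V_i]\leq4a$ for all $V\in\mathcal V$. If this holds at the earlier levels, then $[U_i]\leq(2a+4a)/\sigma_1=2$. To bound $[V_i]$, fix $v$ and set
\[
g=\sum_{A\ni v,\ |A|\geq2}\phi_A,\qquad V^t=V-(1-t)g\in\mathcal V\quad(0\leq t\leq1).
\]
Note that $\sum_w\delta_w(g)\leq a$. Differentiating the recursion in Algorithm \ref{alg:rg}, as in \cite[Proposition 1]{CCM}, gives
\[
V_i(y)=V_i^0(y)+\int_0^1\E_{R[V^t]}\bigl[g\mid X^{(i)}=y\bigr]\,\dd t .
\]
In $V^0$ the site $v$ is decoupled from the others, so $\delta_{uv}(V_i^0)=0$ by Lemma \ref{lem:stable}(b). Let $\Gamma^t$ be the matrix of Lemma \ref{lem:dob} for the function $U_i$ built from $V^t$; it is continuous in $t$. Since $\delta_{uv}\leq2\delta_u$, that lemma yields
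\[
\sum_{u\neq v}\delta_{uv}(V_i)\leq2\int_0^1\sum_{u,w}\delta_w(g)\Gamma^t_{wu}\,\dd t\leq4a .
\]
This completes the induction. In particular, $R_\Delta$ is proportional to $e^{U_{d+1}}m_1^\Delta$ with $[U_{d+1}]\leq2$.

We conclude by the usual concentration argument in Dobrushin's regime \cite{Kulske}. Let $\varphi$ be a bounded measurable function of $X_\Lambda$, and let $S$ be the sum of its translates inside $\Delta=\Lambda_N$. Reveal the spins one at a time under $R_\Delta$. Conditioning on a spin replaces its reference measure by a point mass. By Lemma \ref{lem:dob}, the martingale increments of $S$ are bounded by $2\max_w\delta_w(S)\leq4|\Lambda|\|\varphi\|$. For $\epsilon>0$, the Azuma--Hoeffding inequality gives
\[
R_\Delta\bigl(|S-\E_{R_\Delta}[S]|>\epsilon N^k\bigr)\leq2e^{-cN^k}
\]
with $c>0$ independent of $N$. Every equilibrium state satisfies $\tP_\Delta\leq e^{o(N^k)}R_\Delta$ by \eqref{eq:bound}, so this event also has vanishing $\tP$-probability. As $S/N^k$ is bounded, $\E_{\tP}[\varphi]=\lim_NN^{-k}\E_{R_\Delta}[S]$. This determines $\tP$.
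\end{proof}

\subsection{A Phase Transition}
Take case (S) with $k=d=2$. Each site $v$ carries three signs $(s_v,t_{v,1},t_{v,2})$, and $T_1$ keeps $s_v$. The interaction is that of the decorated Ising model,
\[
\Phi_{\{v,v+e_j\}}=-t_{v,j}(s_v+s_{v+e_j}),\qquad j=1,2.
\]
Summing over the variables $t_{v,j}$ shows that $R^{(2)}_{\Lambda_n}$ is the square-lattice Ising model with free boundary conditions and coupling
\[
K=\frac{\sigma_1}{2\bl_2}\log\cosh\frac{2\lambda}{\sigma_1}.
\]
This is one step of the parameter flow in \cite[Section 5.3]{Asadi}.

Draw $s$ from any stationary Ising Gibbs measure at coupling $K$. Given $s$, draw the $t_{v,j}$ independently with weights $\exp(\lambda t_{v,j}(s_v+s_{v+e_j})/\sigma_1)$. The marginal of the resulting measure on $\Lambda_n$ is within a factor $e^{O(n)}$ of $R_{\Lambda_n}$. By Lemma \ref{lem:finite} and Theorem \ref{thm:main}(a), it is an equilibrium state. When $\sinh2K>1$, the plus and minus Ising phases differ \cite[Section 6.2]{Georgii}. The uniqueness in \cite[Corollary 8]{Asadi} is then lost, while \eqref{eq:main} holds relative to each phase.

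\subsection{Equilibrium States That Are Not Gibbs Measures}
Take the Ising loss $-\sum s_us_v$, summed over nearest-neighbor pairs in $\Z^2$, in case (S) with $d=2$. Regard $2\times2$ blocks as sites, and let $T_1$ keep one corner of each block. Van Enter, Fern\'andez and Sokal \cite[Theorem 4.1]{EFS} proved that, at inverse temperature $\beta>\frac12\operatorname{arcosh}(1+\sqrt2)$, this decimation of any Ising Gibbs measure is not a Gibbs measure.

\begin{corollary}\label{cor:nongibbs}
In this model, let $\lambda/\sigma_1>\frac12\operatorname{arcosh}(1+\sqrt2)$ and $\sigma_2>0$. If $\tP$ is an equilibrium state, then neither $\tP$ nor $\tP^{(2)}$ is a Gibbs measure for any interaction in the sense of Definition 1.
\end{corollary}
\begin{proof}
For sequences of functions on $\X^{\Lambda_n}$, write $\approx$ if the oscillation of their difference is $o(n^2)$. Call a sequence \emph{additive} if it is $\approx\sum_{A\subset\Lambda_n}\Xi_A$ for some interaction $\Xi$. Additive sequences form a vector space. If an additive sequence depends only on $x^{(2)}$, then $\Xi$ can be chosen to depend only on $x^{(2)}$, by setting the discarded spins to $+1$.

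By \eqref{eq:density} and \eqref{eq:bound},
\[
\log\tP_{\Lambda_n}\approx-\frac{\lambda}{\sigma_1}L_{\Lambda_n}+c_2V_2,\qquad
\log\tP^{(2)}_{\Lambda_n}\approx-\frac{V_2}{\bl_2},\qquad c_2>0.
\]
If either measure were Gibbs, $V_2$ would be additive by Lemma \ref{lem:gibbs}. The Ising plus phase $\nu$ at $\beta=\lambda/\sigma_1$ satisfies $\log\nu_{\Lambda_n}\approx-\beta L_{\Lambda_n}$, and hence $\log\nu^{(2)}_{\Lambda_n}\approx-V_2/\sigma_1$. By Lemma \ref{lem:gibbs}, $\nu^{(2)}$ would be Gibbs, contradicting the theorem just quoted.
\end{proof}
Thus \eqref{eq:main} applies to measures for which the classical Gibbsian formula for relative entropy per site is available at neither level.

\section{Overlapping Transformations and Hard Constraints}\label{sec:local}
We now drop the block structure. All alphabets are finite and all entropies are Shannon entropies.

\begin{definition}[Local hierarchy]
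Fix an integer $s\geq1$. Let $\Omega\subset\X^{\Z^k}$ be nonempty and satisfy the following.
\begin{enumerate}
\item[(i)] $\Omega$ is defined by forbidding a translation-invariant family of patterns of diameter at most $s$.
\item[(ii)] For all $x,x'\in\Omega$ and every cube $\Lambda$, some point of $\Omega$ agrees with $x'$ on $\Lambda$ and with $x$ at distance greater than $s$ from $\Lambda$.
\end{enumerate}
The levels are $X^{(1)}=X$ and $X_v^{(i)}=\pi_i\bigl((X_{v+u})_{|u|\leq s}\bigr)$ for $2\leq i\leq d$, where the maps $\pi_i$ are arbitrary.
\end{definition}
The conditions hold for the full configuration space and for every strongly irreducible subshift of finite type. One level need not be a function of the preceding one. We define $f_\lambda$, $\psi$ and equilibrium states as before, over stationary measures on $\Omega$. Since $f_\lambda$ is affine and upper semicontinuous, the equilibrium states form a nonempty compact face of the set of these measures.

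Let $\Lambda=\Lambda_n$ with $n>2s$, and let $\Omega_\Lambda$ be the set of restrictions to $\Lambda$ of points of $\Omega$. In this section, for $w\in\Omega_\Lambda$ and $i\geq2$, the pattern $w^{(i)}$ consists of the level-$i$ variables whose windows lie in $\Lambda$. We define $\rho^{(i)}$, $F_\Lambda$ and $D_\sigma$ accordingly for distributions on $\Omega_\Lambda$. The resulting entropies and relative entropies lie between the earlier ones for $\Lambda_{n-2s}$ and $\Lambda_n$, so their upper and lower limits per site are unchanged.

The following lemma replaces Lemma \ref{lem:stable}. Its proof modifies a stationary field on a periodic array of boxes, a classical device for $d=1$; see, for example, \cite{BS}.

\begin{lemma}[Insertion and removal]\label{lem:surgery}
There is a constant $C$, independent of $n$, such that every equilibrium state $\tP$ satisfies the following with $\varepsilon_n=C(b(\Lambda_n)+n^{k-1})$.
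\begin{enumerate}
\item[(a)] For every distribution $\rho$ on $\Omega_\Lambda$,
\[
D_\sigma(\rho\|\tP_\Lambda)\leq F_\Lambda(\tP_\Lambda)-F_\Lambda(\rho)+\varepsilon_n.
\]
\item[(b)] For every $E\subset\Omega_\Lambda$ with $\tP_\Lambda(E)>0$,
\[
F_\Lambda(\tP_\Lambda)-F_\Lambda\bigl(\tP_\Lambda(\cdot\mid E)\bigr)\leq-\bl_d\log\tP_\Lambda(E)+\varepsilon_n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda^+$ be the cube of side $n+4s$ concentric with $\Lambda$. Tile the lattice by $\Lambda^++(n+4s)j$, $j\in\Z^k$, and call the copy of $\Lambda$ in a tile its \emph{core}. Let $X\sim\tP$. Let $B_j\in\{0,1\}$ be marks such that the law of $(X,B)$ is invariant under shifts of the tiling, with $p=\Pr(B_0=1)>0$. Let $\rho'$ be the law of $X_\Lambda$ given $B_0=1$. Let $W_j$ be independent samples from a distribution $\rho$ on $\Omega_\Lambda$, independent of $(X,B)$.

\emph{The modified field.}
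In each marked tile, write $W_j$ on the core. By (ii), we can refill the other sites within distance $s$ of the core so that the pattern on the tile lies in $\Omega_{\Lambda^+}$. Do this by a fixed rule depending only on $W_j$ and on the old pattern on the tile, and call the new field $Y$. A set of diameter at most $s$ either contains no altered site or lies in one tile. Hence $Y\in\Omega$ by (i). Also, $Y^{(i)}$ and $X^{(i)}$ agree on unmarked tiles.

\emph{Change in loss.}
Only terms $\Phi_A$ meeting a marked tile can change. The mean loss per tile therefore changes by $p(\E_\rho[L_\Lambda]-\E_{\rho'}[L_\Lambda])$, up to an error of at most $2p\bigl(b(\Lambda)+|\Lambda^+\setminus\Lambda|\,\|\Phi\|\bigr)$.

\emph{Change in entropy.}
Write $\hh$ for entropy per tile, and fix $i$. On a marked tile, let $N_j=W_j^{(i)}$ and let $M_j$ be the restriction of $X^{(i)}$ to the tile. On an unmarked tile, let both be blank. Then $(Y^{(i)},B,M)$ determines $(X^{(i)},B,N)$ tile by tile. By the chain rule, and because conditioning reduces entropy,
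\begin{align*}
\hh(X^{(i)})+\hh(B\mid X^{(i)})+pH(\rho^{(i)})
&=\hh(X^{(i)},B,N)\leq\hh(Y^{(i)},B,M)\\
&\leq\hh(Y^{(i)})+H\bigl(B_0\mid(Y_\Lambda)^{(i)}\bigr)+H(M_0\mid B_0).
\end{align*}
The last term is at most $p\bigl(H(\rho'^{(i)})+O(n^{k-1})\bigr)$.

Translating $Y$ by an independent uniform vector of $\Lambda^+$ makes it stationary without changing its entropies or its loss per site. Its value of $f_\lambda$ cannot exceed that of $\tP$. Combining the two estimates, we obtain
\begin{equation}\label{eq:surgery}
p\bigl(F_\Lambda(\rho)-F_\Lambda(\rho')-\varepsilon_n'\bigr)\leq\sum_{i=1}^d\sigma_i\Bigl[H\bigl(B_0\mid(Y_\Lambda)^{(i)}\bigr)-\hh(B\mid X^{(i)})\Bigr],
\end{equation}
where $\varepsilon'_n=O(b(\Lambda_n)+n^{k-1})$ does not depend on $\tP$, $\rho$ or the marks. Choose $C$ so that $\varepsilon_n\geq\varepsilon_n'+\bl_d$.

For (a), take the marks independent of each other and of $X$. Then $\rho'=\tP_\Lambda$, and the $i$th bracket is minus the mutual information between $B_0$ and $(Y_\Lambda)^{(i)}$. It is therefore at most
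\[
-p\,D\bigl(\rho^{(i)}\,\big\|\,p\rho^{(i)}+(1-p)\rho'^{(i)}\bigr).
\]
Divide \eqref{eq:surgery} by $p$ and let $p\downarrow0$.

For (b), mark the tiles whose core shows a pattern in $E$, and take $\rho=\tP_\Lambda$. Then $p=\tP_\Lambda(E)$ and $\rho'=\tP_\Lambda(\cdot\mid E)$. Each bracket is at most $H(B_0)\leq p(1-\log p)$. Dividing \eqref{eq:surgery} by $p$ proves (b).
\end{proof}

\begin{theorem}\label{thm:local}
For a local hierarchy, let $\tP$ be an equilibrium state and let $P$ be stationary on $\Omega$. Then
\begin{equation}\label{eq:two}
\overline\DD_\sigma(P\|\tP)\leq\psi(\lambda)-f_\lambda(P)\leq\bl_d\,\underline\DD_1(P\|\tP).
\end{equation}
Consequently, $P$ is an equilibrium state if and only if $\underline\DD_1(P\|\tP)=0$, and
\begin{equation}\label{eq:sharp}
\frac{\sigma_1}{\bl_d}\bigl(\psi(\lambda)-f_\lambda(P)\bigr)\leq\underline\DD_\sigma(P\|\tP)\leq\overline\DD_\sigma(P\|\tP)\leq\psi(\lambda)-f_\lambda(P).
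\end{equation}
For all $k$, $d$ and $\sigma$, each outer inequality in \eqref{eq:sharp} is attained with $f_\lambda(P)<\psi(\lambda)$, by nested levels and without hard constraints.
\end{theorem}
\begin{proof}
The first inequality in \eqref{eq:two} follows from Lemma \ref{lem:surgery}(a) with $\rho=P_\Lambda$, since $\varepsilon_n=o(n^k)$.

For the second, define on $\Omega_\Lambda$
\[
G(w)=-\sum_{i=1}^d\sigma_i\log(P_\Lambda)^{(i)}(w^{(i)})-\lambda L_\Lambda(w),\qquad
U=\frac{F_\Lambda(\tP_\Lambda)-\varepsilon_n-G}{\bl_d}.
\]
Off the support of $P_\Lambda$ we have $G=\infty$ and $U=-\infty$. Nonnegativity of relative entropy gives $F_\Lambda(\rho)\leq\E_\rho[G]$ for every $\rho$, with equality for $\rho=P_\Lambda$. If $E=\{U\geq u\}$ has positive $\tP_\Lambda$-probability, it follows that
\[
F_\Lambda\bigl(\tP_\Lambda(\cdot\mid E)\bigr)\leq F_\Lambda(\tP_\Lambda)-\varepsilon_n-\bl_du .
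\]
Lemma \ref{lem:surgery}(b) now gives $\tP_\Lambda(U\geq u)\leq e^{-u}$ for all $u$. Hence $\E_{\tP}[e^{\theta U}]\leq1/(1-\theta)$ for $0<\theta<1$. By the Donsker--Varadhan inequality,
\[
D(P_\Lambda\|\tP_\Lambda)\geq\theta\,\E_P[U]-\log\E_{\tP}[e^{\theta U}]
\geq\frac{\theta}{\bl_d}\bigl(F_\Lambda(\tP_\Lambda)-F_\Lambda(P_\Lambda)-\varepsilon_n\bigr)+\log(1-\theta).
\]
Divide by $n^k$, let $n\to\infty$, and then let $\theta\uparrow1$. This proves \eqref{eq:two}. The two consequences follow from $D_\sigma\geq\sigma_1D$.

The right end of \eqref{eq:sharp} is attained by block hierarchies, by Theorem \ref{thm:main}. For the left end, take
\[
\Omega=\{-1,1\}^{\Z^k},\qquad L_\Lambda(x)=-\sum_{v\in\Lambda}x_v,\qquad
X_v^{(i)}=(X_vX_{v+e_j})_{j=1}^k\quad(2\leq i\leq d),
\]
with $\lambda\neq0$. On a cube, each higher level determines $X$ up to one global sign. Thus $h_i=h_1$ for all $i$, and $f_\lambda(P)=\bl_dh_1(P)+\lambda\E_P[X_0]$. Let $\tP$ be the product measure with mean spin $\tanh(\lambda/\bl_d)$. For every stationary $P$,
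\[
f_\lambda(P)=\bl_d\log\bigl(2\cosh(\lambda/\bl_d)\bigr)-\bl_d\,\DD_1(P\|\tP).
\]
So $\tP$ is an equilibrium state, and $\psi(\lambda)-f_\lambda(P)=\bl_d\DD_1(P\|\tP)$. Let $P$ be the image of $\tP$ under $x\mapsto-x$. Then $\DD_1(P\|\tP)>0$, while $P^{(i)}=\tP^{(i)}$ for $i\geq2$. Therefore $\DD_\sigma(P\|\tP)=\sigma_1\DD_1(P\|\tP)$, which is the left end of \eqref{eq:sharp}.
\end{proof}

In the last example the levels are nested, so \eqref{eq:source} holds in every finite volume. Yet \eqref{eq:main} fails whenever $d\geq2$. The non-overlap assumption therefore cannot be dropped from Theorem \ref{thm:main}.

The lemma also gives uniqueness in dimension one. For nested levels this is due to Feng \cite{Feng}, who allows more general subshifts and potentials. Here nesting is not required.

\begin{corollary}\label{cor:one}
If $k=1$ and $\sup_nb(\Lambda_n)<\infty$, then every local hierarchy has exactly one equilibrium state at each $\lambda$.
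\end{corollary}
\begin{proof}
The equilibrium states form a compact face, so one of them, $\tP$, is ergodic. Let $P$ be any equilibrium state. Apply Lemma \ref{lem:surgery}(a) in both directions and add. This gives $\sigma_1D(P_{\Lambda_n}\|\tP_{\Lambda_n})\leq2\varepsilon_n$, which is bounded in $n$. By stationarity the bound holds on all long intervals, so $D(P\|\tP)<\infty$ and $P\ll\tP$. Ergodicity gives $P=\tP$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For block transformations, the hierarchical Gibbs variational principle remains an exact identity in infinite volume, including at phase transitions and when the maximizers are not Gibbsian. For overlapping transformations it becomes a two-sided inequality with optimal constants $\sigma_1/\bl_d$ and $1$.

Three questions are not settled here. Our multi-site interactions are bounded, so quadratic couplings between unbounded spins are not covered. We characterize equilibrium states by their marginals, and we do not know an exact characterization by conditional probabilities. Finally, for non-overlapping maps that are not nested we prove only \eqref{eq:sharp}, and we do not know whether \eqref{eq:main} holds.

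\begin{thebibliography}{99}
\bibitem{Asadi} A.~R. Asadi. Hierarchical maximum entropy via the renormalization group. arXiv:2509.01424, 2025.

\bibitem{AA} A.~R. Asadi and E.~Abbe. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614, 2020.

\bibitem{BF} J.~Barral and D.-J. Feng. Weighted thermodynamic formalism and applications. arXiv:0909.4247, 2009.

\bibitem{BS} R.~Burton and J.~E. Steif. Non-uniqueness of measures of maximal entropy for subshifts of finite type. \emph{Ergodic Theory and Dynamical Systems}, 14:213--235, 1994.

\bibitem{CCM} F.~Camilli, P.~Contucci, and E.~Mingione. From entropic constraints to reinforced processes: a probabilistic origin of multiscale measures. arXiv:2512.18313, 2025.

\bibitem{EFS} A.~C.~D. van Enter, R.~Fern\'andez, and A.~D. Sokal. Regularity properties and pathologies of position-space renormalization-group transformations: scope and limitations of Gibbsian theory. \emph{Journal of Statistical Physics}, 72:879--1167, 1993.

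\bibitem{Feng} D.-J. Feng. Weighted equilibrium states for factor maps between subshifts. arXiv:0909.4250, 2009.

\bibitem{FH} D.-J. Feng and W.~Huang. Variational principle for weighted topological pressure. arXiv:1412.0078, 2014.

\bibitem{Georgii} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, second edition, 2011.

\bibitem{Kulske} C.~K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Communications in Mathematical Physics}, 239:29--51, 2003.

\bibitem{KLR} C.~K\"ulske, A.~Le~Ny, and F.~Redig. Relative entropy and variational properties of generalized Gibbsian measures. \emph{Annals of Probability}, 32:1691--1726, 2004.

\bibitem{LR} O.~E. Lanford and D.~Ruelle. Observables at infinity and states with short range correlations in statistical mechanics. \emph{Communications in Mathematical Physics}, 13:194--215, 1969.

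\bibitem{PS} C.-E. Pfister and W.~G. Sullivan. Weak Gibbs and equilibrium measures for shift spaces. arXiv:1901.11488, 2019.

\bibitem{Tsukamoto} M.~Tsukamoto. New approach to weighted topological entropy and pressure. \emph{Ergodic Theory and Dynamical Systems}, 43:1004--1034, 2023.

\bibitem{YCYY} J.~Yang, E.~Chen, R.~Yang, and X.~Yang. Variational principle for weighted amenable topological pressure. arXiv:2306.15509, 2023.

\bibitem{YX} Z.~Yin and Z.~Xiao. Variational principle of higher dimension weighted pressure for amenable group actions. Preprint, 2023.
\end{thebibliography}

\end{document}
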